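# A Short Proof of Linear Convergence for Communication-Efficient Distributed Optimization with Coupling Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devices that share a resource over a bandwidth-limited network must solve a constraint-coupled problem from compressed messages. Duan, Yang, Duan and Zhu (2025) gave an algorithm for this task and stated that it converges linearly, for smooth and strongly convex costs, under three classes of compressors. This paper gives a short, self-contained proof for all three classes. It rests on two identities for one quadratic form. The first shows that an uncompressed step contracts the distance to the solution, and the second gives the exact size of the perturbation caused by compression. The conditions on the two step sizes are weaker than the original ones, and the rates are explicit. The printed statements need corrections to the range of the consensus gain, the norm and the rate bound. Examples show that each correction is necessary.

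## 1. Introduction

In production planning, task assignment and economic dispatch, agents with private costs must jointly meet a demand. When bandwidth is scarce, they exchange compressed messages. One then wants to know whether the exact solution is still reached at a linear rate.

For exact communication, dual splitting methods were developed by Xu et al. (2019) and Wang et al. (2020). Linear rates for general coupling matrices were obtained, for other methods, by Li and Su (2022) and Yarmoshik et al. (2024). Compression is commonly handled by two devices. One is to compress the difference from a running reference and add that difference to the Lyapunov function (Mishchenko et al., 2025; Liu et al., 2021; Kovalev et al., 2021). The other is to shrink the scale of the quantizer geometrically (Magnússon et al., 2020). Duan et al. (2025) combined both devices with dual splitting. Their main result, stated as three theorems, is linear convergence under three classes of compressors.

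The closest short argument is that of Alghunaim and Sayed (2020), who expand squares so that the cross terms of a primal-dual step cancel. Lemma 3 below uses their idea. Their theorem has no compression, and it bounds a step size by a strong convexity modulus, which is not assumed here. Dirren et al. (2025) prove contractivity of primal-dual splittings by operator theory. They require either strong convexity in a whole block of variables or an invertible coupling, whereas the auxiliary variable here has no curvature. Michelusi et al. (2021) show that quantization preserves linear convergence, but they take contraction as a hypothesis and need a relative error below one.

This paper proves the result of Duan et al. directly. It makes two contributions.

1. All three theorems are derived from two identities, (10) and (A.3). Table 1 lists what this removes. The metric is the usual one for primal-dual splitting (He and Yuan, 2012; Condat, 2013; Vũ, 2013), and for unit consensus gain it is the matrix $M$ of Duan et al. The simplification comes from showing that this metric already contracts, and from applying the contraction to the state just before each message is compressed.
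2. The original step sizes are shown to be covered (Corollary 1). Every departure from the printed statements is listed in Remark 1 and justified by a counterexample.

**Table 1.** Comparison of the two proofs.

| Step | Duan et al. (2025) | This paper |
|---|---|---|
| Metric | $M$, enlarged to $H$ by two further inequalities | $M$ alone |
| Contraction | block-matrix inequalities for each compressor | one identity and one scalar comparison |
| Compression error | cross terms estimated for each compressor | one identity |
| Step sizes | three upper bounds on $\gamma$, a lower bound on $\tau$, and $\gamma>2$ for $Q_3$ | condition (5) |

Section 2 sets out the problem and the compressors, and Section 3 recalls the algorithm. Section 4 contains the convergence results, Section 5 the counterexamples, and Section 6 the conclusion. Deferred proofs are in the appendices.

*Notations:* Local vectors are stacked as $x=(x_1,\dots,x_m)$, and the subscript $k$ counts iterations. The Euclidean norm is $\|\cdot\|$, and $\|x\|_G^2=\langle Gx,x\rangle$ for symmetric $G$. The all-ones vector is $\mathbf 1$, and $\otimes$ is the Kronecker product.

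## 2. Problem Formulation and Preliminaries

### 2.1 Distributed Optimization

A network of $m\ge2$ agents solves

$$
\min_{z\in\mathbb R^{md}}\ f(z)=\sum_{i=1}^m f_i(z_i)\qquad\text{s.t.}\qquad \sum_{i=1}^m A_iz_i=\sum_{i=1}^m b_i, \tag{1}
$$

where $A_i\in\mathbb R^{n\times d}$. Put $A=\operatorname{blkdiag}(A_1,\dots,A_m)$ and $\rho_A=\lambda_{\max}(A^TA)$.

**Assumption 1.** The matrix $[A_1,\dots,A_m]$ has full row rank.

**Assumption 2.** Each $f_i$ is $l_f$-strongly convex with $l_f>0$, and its gradient is $L_f$-Lipschitz.

These are the conditions of Duan et al. They also assume that a solution exists, which follows from Lemma 1. For $g=\nabla f(z)-\nabla f(z')$, Assumption 2 gives

$$
\langle g,z-z'\rangle\ge l_f\|z-z'\|^2,\qquad \|g\|^2\le L_f\langle g,z-z'\rangle. \tag{2}
$$

The second inequality holds for every convex function with $L_f$-Lipschitz gradient (Nesterov, 2004, Theorem 2.1.5). It is the only result that the proofs quote.

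### 2.2 Basics of Graph Theory

The agents communicate over an undirected graph with weight matrix $W$.

**Assumption 3.** $W=W^T\succ0$, $W\mathbf 1=\mathbf 1$, and the spectral radius $\eta$ of $W-\mathbf 1\mathbf 1^T/m$ is less than one.

Following Duan et al., we write $\lambda_2=\lambda_{\min}(W)$. The eigenvalues of $W$ on $\mathbf 1^\perp$ lie in $[\lambda_2,\eta]$. On stacked vectors, $W$ stands for $W\otimes I_n$.

### 2.3 Compression Model

The three classes of compressors are defined by the following bounds, valid for all $x\in\mathbb R^n$.

- (i) Unbiased with absolute error: $\mathbb E\,Q_1(x)=x$ and $\mathbb E\|Q_1(x)-x\|^2\le\sigma^2$.
- (ii) Unbiased with relative error: $\mathbb E\,Q_2(x)=x$ and $\mathbb E\|Q_2(x)-x\|^2\le C\|x\|^2$.
- (iii) Possibly biased, with absolute error: $\|Q_3(x)-x\|^2\le\sigma^2$.

Each agent compresses its own block. Every round uses fresh randomness, so (i) and (ii) hold conditionally on earlier rounds. Any $\sigma\ge0$ is allowed.

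## 3. Communication-Efficient Distributed Algorithm

### 3.1 The Iteration

Fix step sizes $\gamma,\tau>0$, a consensus gain $\psi>0$, a weight $\alpha\in(0,1)$ and scaling factors $r_k>0$. With $K=\psi(I-W)$, the algorithm of Duan et al. is

$$
\begin{aligned}
x_{k+1}&=x_k-K\hat x_k+\tau(y_k-Az_k),\\
h_{k+1}&=(1-\alpha)h_k+\alpha\hat x_k,\\
\hat x_{k+1}&=h_{k+1}+r_{k+1}Q\big((x_{k+1}-h_{k+1})/r_{k+1}\big),\\
\tau y_{k+1}&=\tau y_k-K\hat x_{k+1},\\
z_{k+1}&=z_k-\gamma\nabla f(z_k)+\gamma A^T(2x_{k+1}-x_k).
\end{aligned}\tag{3}
$$

Write $s_k=(x_k,y_k,z_k)$ and $\mathcal S=\{(x,y,z):\sum_iy_i=\sum_ib_i\}$. We allow any deterministic start with $s_0\in\mathcal S$ and $\hat x_0=x_0$. This includes the original choice $x_0=\hat x_0=h_0=0$, $z_0=0$. The range of $K$ consists of the vectors whose blocks sum to zero, so $s_k\in\mathcal S$ for all $k$.

Without compression, one step is the map $T:\mathcal S\to\mathcal S$, $(x,y,z)\mapsto(x^+,y^+,z^+)$, where

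$$
\begin{aligned}
x^+&=x-Kx+\tau(y-Az),\\
\tau y^+&=\tau y-Kx^+,\\
z^+&=z-\gamma\nabla f(z)+\gamma A^T(2x^+-x).
\end{aligned}\tag{4}
$$

### 3.2 Parameters and Metric

Set $\epsilon=\gamma\tau$, $\kappa=\psi(1-\lambda_2)$ and $\kappa_0=\psi(1-\eta)$. The nonzero eigenvalues of $K$ lie in $[\kappa_0,\kappa]$. Our step-size condition is

$$
\gamma L_f\le\tfrac12,\qquad \theta:=1-\kappa-2\epsilon\rho_A>0, \tag{5}
$$

and the contraction parameter is

$$
\delta=\min\Big\{\mu,\ \frac{\kappa_0\theta}{3},\ \kappa_0\gamma l_f\Big\},\qquad \mu=\lambda_{\min}(K+\epsilon AA^T). \tag{6}
$$

Let $R=\psi^{-1}\big(I-W+(\mathbf 1\mathbf 1^T/m)\otimes I_n\big)^{-1}$. This matrix is positive definite and inverts $K$ on its range. Hence, for $y\in\operatorname{range}K$ and any $x$,

$$
\|y+Kx\|_R^2=\|y\|_R^2+2\langle y,x\rangle+\|x\|_K^2,\qquad \|y\|_R^2\le\|y\|^2/\kappa_0. \tag{7}
$$

Define the symmetric matrix $M$ by

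$$
\|(x,y,z)\|_M^2=\|x\|_{I-K}^2+\|\tau y\|_R^2-2\tau\langle x,Az\rangle+\frac\tau\gamma\|z\|^2. \tag{8a}
$$

Completing the square in $z$ gives

$$
\|(x,y,z)\|_M^2=\|x\|_{I-K-\epsilon AA^T}^2+\|\tau y\|_R^2+\frac\tau\gamma\|z-\gamma A^Tx\|^2, \tag{8b}
$$

so $M\succ0$ under (5).

## 4. Convergence Analysis

Assumptions 1–3 are in force throughout this section. Lemma 1 identifies the limit. Lemma 2 expresses (3) as a perturbation of $T$, and Lemma 3 shows that $T$ contracts towards the limit.

**Lemma 1.** Problem (1) has a unique solution $z^*$, and $T$ has a fixed point $s^*=(x^*,y^*,z^*)\in\mathcal S$. Moreover $\mu>0$, so $0<\delta<1$ under (5).

*Proof.* The feasible set is a nonempty affine space and $f$ is strongly convex, so $z^*$ exists and is unique. There is a Lagrange multiplier $\zeta$ with $\nabla f_i(z_i^*)=A_i^T\zeta$ for all $i$. Taking $x^*=\mathbf 1\otimes\zeta$ and $y^*=Az^*$ gives a fixed point in $\mathcal S$.

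If $\|x\|_K^2+\epsilon\|A^Tx\|^2=0$, then $x=\mathbf 1\otimes\zeta'$ with $A_i^T\zeta'=0$ for all $i$. Assumption 1 forces $\zeta'=0$. Thus $\mu>0$. ∎

Let $e_k=\hat x_k-x_k$ be the compression error, and put

$$
\bar s_k=(x_k,\bar y_k,z_k),\qquad \tau\bar y_k=\tau y_k+Ke_k .
$$

The point $\bar s_k\in\mathcal S$ is the state that would have resulted had the latest message been exact.

**Lemma 2.** There are fixed linear maps $E_1,E_2$ such that

$$
s_k=\bar s_k+E_1e_k,\qquad \bar s_{k+1}=T(\bar s_k)+E_2e_k, \tag{9}
$$

and, for every $e$,

$$
\|E_1e\|_M^2=\|E_2e\|_M^2=\|e\|_K^2 . \tag{10}
$$

*Proof.* Let $T(\bar s_k)=(x^+,y^+,z^+)$. Substituting $\hat x_k=x_k+e_k$ and $\tau y_k=\tau\bar y_k-Ke_k$ into (3) gives $x_{k+1}=x^+-2Ke_k$. Insert this into $\tau\bar y_{k+1}=\tau y_k-Kx_{k+1}$ and into the update of $z$. Then (9) holds with

$$
E_1e=\Big(0,\,-\frac w\tau,\,0\Big),\qquad E_2e=\Big(-2w,\ \frac{2Kw-w}{\tau},\ -4\gamma A^Tw\Big),\qquad w=Ke .
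$$

By (7), $\|E_1e\|_M^2=\|w\|_R^2=\|e\|_K^2$. For $E_2e$, the last two terms of (8a) are $\mp16\epsilon\|A^Tw\|^2$ and cancel. By (7), the first two add up to

$$
\big(4\|w\|^2-4\|w\|_K^2\big)+\big(\|e\|_K^2-4\|w\|^2+4\|w\|_K^2\big)=\|e\|_K^2 .\qquad ∎
$$

**Lemma 3.** Under (5), every $s=(x,y,z)\in\mathcal S$ satisfies

$$
\|T(s)-s^*\|_M^2\le(1-\delta)\|s-s^*\|_M^2-\frac\theta3\|x^+-x\|^2. \tag{11}
$$

*Proof.* See Appendix A. ∎

We begin with unbiased compressors of bounded variance.

**Theorem 1.** Assume (5) and use $Q_1$. Let $r_k^2=r_0^2\xi^k$ with $1-\delta<\xi<1$. Then, for all $k\ge0$,

$$
\mathbb E\|s_k-s^*\|_M^2\le(1-\delta)^k\|s_0-s^*\|_M^2+c\,\xi^k,\qquad c=\frac{2m\kappa\sigma^2r_0^2}{\xi-(1-\delta)}. \tag{12}
$$

*Proof.* See Appendix B. ∎

For relative errors, the input of the compressor joins the Lyapunov function.

**Theorem 2.** Assume (5), use $Q_2$ with any scaling factors, and suppose that

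$$
C\Big[(\alpha+2\kappa)^2+\frac{6\kappa}{\alpha\theta}\Big]<\alpha. \tag{13}
$$

Put $a=\alpha\theta/3$, $c_x=1-\alpha+C(\alpha+2\kappa)^2$ and

$$
V_k=\|s_k-s^*\|_M^2+(a-\kappa C)\|x_k-h_k\|^2 .
$$

Then $a>\kappa C$ and, for all $k\ge0$,

$$
\mathbb EV_{k+1}\le(1-\nu)\,\mathbb EV_k,\qquad 1-\nu=\max\Big\{1-\delta,\ \frac{\kappa C+ac_x}{a-\kappa C}\Big\}<1. \tag{14}
$$

*Proof.* See Appendix C. ∎

Every $C>0$ can be accommodated, since (13) holds when $\alpha C<1$ and $\psi$ is small enough. Biased compressors admit a bound along every trajectory.

**Theorem 3.** Assume (5) and use $Q_3$. Let $0<\upsilon<\delta$ and $r_k^2=r_0^2\xi^k$ with $1-\upsilon<\xi<1$. Then, for all $k\ge0$,

$$
\|s_k-s^*\|_M^2\le(1-\upsilon)^k\|s_0-s^*\|_M^2+\varpi\,\xi^k,\qquad \varpi=\frac{9m\kappa\sigma^2r_0^2}{(\delta-\upsilon)\big(\xi-(1-\upsilon)\big)}. \tag{15}
$$

*Proof.* See Appendix D. ∎

It remains to compare these theorems with the original statements. Those use the norm

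$$
\|(x,y,z)\|_H^2=\|x\|_{\epsilon I+W}^2+\|\tau y\|_{\epsilon I+R}^2-2\tau\langle x,Az\rangle+\frac\tau\gamma\|z\|^2,
$$

and the hypotheses of each imply

$$
\gamma<\frac{\lambda_2}{4\lambda_2\beta+\tau(4\rho_A+1)},\qquad \beta=L_f+l_f. \tag{16}
$$

**Corollary 1.** Let $0<\psi\le1$ and assume (16). Then (5) holds and $H\succ0$. Furthermore:

- (i) The bounds (12) and (15) hold with $H$ in place of $M$, for constants $c$ and $\varpi$ that also depend on $s_0$.
- (ii) The parameter choices in Theorem 2 of Duan et al. and its proof imply (13). Hence, under $Q_2$, $\mathbb E\big[\|s_k-s^*\|_H^2+\|x_k-h_k\|^2\big]=O((1-\nu)^k)$.

*Proof.* See Appendix E. ∎

**Remark 1.** Our statements depart from the printed ones in three respects.

- (a) *Gain.* The printed hypotheses admit values of $\psi$ for which (3) diverges (Case 1 in Section 5). The original proofs take $\psi=1$ in their Appendix B and $\psi<1$ in their Appendix C. Both are covered here. We make no convergence claim when $\theta\le0$.
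- (b) *Norm.* The one-step decrease (14) holds in the norm $M$, and so do (12) and (15) with constants proportional to $\sigma^2$. These sharper forms are false in the norm $H$ (Case 2).
- (c) *Rate.* The printed Theorem 1 requires both $\tau>L_fl_f/\beta$ and $0<\delta<\gamma(L_fl_f/\beta-\tau)$, which is impossible. Even with the first inequality reversed, the printed bound is not a valid rate for general $A$ (Case 3). We use (6), and allow $\tau$ on either side of $L_fl_f/\beta$.

The printed rate is recovered when $\tau<L_fl_f/\beta$, $\psi=1$ and $AA^T\succeq I$. In that case $\mu\ge\epsilon$, $\gamma l_f>\epsilon$, and (16) gives $\theta>3\epsilon$. So (6) yields $\delta\ge\epsilon(1-\eta)$, while the printed bound is at most $\epsilon(1-\eta)/(2-\eta)$.

## 5. Examples

This section justifies Remark 1. The convergence proofs do not depend on it.

### 5.1 Example Setting

Take $m=2$, $n=d=1$, $b_i=0$, $A_i=\omega\in(0,1/4]$ and $f_i(z)=z^2/200$, so that $s^*=0$. Let $W$ have eigenvalues $1$ and $\lambda_2=\eta\in[1/2,1)$. Let $Q$ be the identity, which belongs to all three classes, with $\sigma=0$ and any $C>0$.

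The values $\gamma=3$ and $0<\tau\le1/20$ satisfy every printed bound on $\gamma$. They allow $\tau$ on either side of $L_fl_f/\beta=1/200$.

Start from $x_0=z_0=h_0=0$ and $\tau y_0=(1,-1)$. The vectors $x_k,\tau y_k,z_k$ remain multiples of $(1,-1)$. Their coefficients $X_k,Y_k,Z_k$ obey a linear recursion whose matrix is continuous in $\omega$. At $\omega=0$, the variable $Z_k$ decouples, with eigenvalue $0.97$, and stays zero. Eliminating $Y_k$ then gives

$$
X_{k+2}=(1-\kappa)(2X_{k+1}-X_k),\qquad X_0=0,\quad X_1=1. \tag{17}
$$

### 5.2 Example Results

**Case 1: the gain must be restricted.** The characteristic polynomial of (17) equals $4-3\kappa$ at $-1$. For $\kappa>4/3$ it therefore has a simple root below $-1$, and this root has a nonzero coefficient in $X_k$. Both properties persist for small $\omega>0$, so the iterates diverge. The choice $\kappa=2$ also meets the condition $\psi<1/(3\tau(1-\eta))$ of the printed Theorem 3.

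**Case 2: the $H$-norm can grow.** Let $\psi=1$, $\varphi=\pi/(2N)$ and $\lambda_2=\cos^2\varphi$, with an integer $N\ge2$. The solution of (17) is $X_k=\cos^{k-1}\!\varphi\,\sin(k\varphi)/\sin\varphi$. At $\omega=0$,

$$
\frac{\|s_N\|_H^2}{\|s_0\|_H^2}\ \ge\ \frac{(\epsilon+\cos^2\varphi)\cos^{2N-2}\varphi}{1+\epsilon\sin^2\varphi}\ \longrightarrow\ 1+\epsilon\qquad(N\to\infty).
$$

Choosing $N$ large and then $\omega>0$ small gives $\|s_N-s^*\|_H>\|s_0-s^*\|_H$. Since $\sigma=0$, the bounds (12) and (15) fail in the norm $H$ if their constants are proportional to $\sigma^2$. Since $x_0=h_0$, the decrease (14) fails in that norm too.

**Case 3: the rate must reflect weak coupling.** Add $\omega z$ to each $f_i$ and take $y_0=0$. Now $x^*=(1,1)$ and $y^*=z^*=0$. The errors in $x$ and $z$ are multiples of $(1,1)$ and follow a two-dimensional linear recursion. At $\omega=0$, the initial error is an eigenvector for the simple eigenvalue $1$. Hence the true convergence factor tends to $1$ as $\omega\to0$. For $\tau<1/200$, the printed bound on $\delta$ stays bounded away from zero in this limit.

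## 6. Conclusion

The uncompressed step contracts in the standard primal-dual metric, and each compression error perturbs the state by exactly its $K$-seminorm. Linear convergence then follows by orthogonality for unbiased compressors and by the triangle inequality for biased ones. The exact range of stable gains, beyond condition (5), is not determined here.

## References

Alghunaim, S.A. and Sayed, A.H. (2020). Linear convergence of primal-dual gradient methods and their performance in distributed optimization. *Automatica*, 117. arXiv:1904.01196.

Condat, L. (2013). A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *J. Optim. Theory Appl.*, 158, 460–479.

Dirren, C., Bianchi, M., Grontas, P.D., Lygeros, J., and Dörfler, F. (2025). Contractivity and linear convergence in bilinear saddle-point problems: An operator-theoretic approach. *AISTATS*. arXiv:2410.14592.

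Duan, Y., Yang, Z., Duan, X., and Zhu, S. (2025). A communication-efficient distributed optimization algorithm for problems with coupling constraints. arXiv:2512.02634.

He, B. and Yuan, X. (2012). Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective. *SIAM J. Imaging Sci.*, 5, 119–149.

Kovalev, D., Koloskova, A., Jaggi, M., Richtárik, P., and Stich, S.U. (2021). A linearly convergent algorithm for decentralized optimization: Sending less bits for free! *AISTATS*. arXiv:2011.01697.

Li, J. and Su, H. (2022). NPGA: A unified algorithmic framework for decentralized constraint-coupled optimization. arXiv:2205.11119.

Liu, X., Li, Y., Wang, R., Tang, J., and Yan, M. (2021). Linear convergent decentralized optimization with compression. *ICLR*. arXiv:2007.00232.

Magnússon, S., Shokri-Ghadikolaei, H., and Li, N. (2020). On maintaining linear convergence of distributed learning and optimization under limited communication. *IEEE Trans. Signal Process.*, 68, 6101–6116.

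Michelusi, N., Scutari, G., and Lee, C.-S. (2021). Finite-bit quantization for distributed algorithms with linear convergence. arXiv:2107.11304.

Mishchenko, K., Gorbunov, E., Takáč, M., and Richtárik, P. (2025). Distributed learning with compressed gradient differences. *Optim. Methods Softw.*, 40, 1181–1196.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Vũ, B.C. (2013). A splitting algorithm for dual monotone inclusions involving cocoercive operators. *Adv. Comput. Math.*, 38, 667–681.

Wang, Z., Xu, J., Zhu, S., and Chen, C. (2020). A dual splitting method for distributed economic dispatch in multi-energy systems. *IFAC-PapersOnLine*, 53(2), 12566–12571.

Xu, J., Zhu, S., Soh, Y.C., and Xie, L. (2019). A dual splitting approach for distributed resource allocation with regularization. *IEEE Trans. Control Netw. Syst.*, 6, 403–414.

Yarmoshik, D., Rogozin, A., Kiselev, N., Dorin, D., Gasnikov, A., and Kovalev, D. (2024). Decentralized optimization with coupled constraints. arXiv:2407.02020.

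## Appendix A. Proof of Lemma 3

A tilde denotes the difference from the corresponding component of $s^*$. Put

$$
p=x^+-x,\qquad g=\nabla f(z)-\nabla f(z^*),\qquad t=\tau\tilde y-K\tilde x\in\operatorname{range}K .
$$

Subtracting the fixed-point equations from (4) gives

$$
p=t-\tau A\tilde z,\qquad \tau\tilde y^+=t-Kp,\qquad \tilde z^+-\gamma A^T\tilde x^+=\tilde z+\gamma(A^Tp-g).
$$

Let $\Gamma=\|t\|_R^2+\frac\tau\gamma\|\tilde z\|^2$. Evaluate the old error by (8a), using (7) on $\tau\tilde y=t+K\tilde x$:

$$
\|s-s^*\|_M^2=\|\tilde x\|^2+2\langle\tilde x,p\rangle+\Gamma=\|\tilde x^+\|^2-\|p\|^2+\Gamma. \tag{A.1}
$$

Evaluate the new error by (8b) and (7). The cross terms $-2\langle t,p\rangle+2\tau\langle A\tilde z,p\rangle$ add up to $-2\|p\|^2$, so

$$
\begin{aligned}
\|T(s)-s^*\|_M^2={}&\|\tilde x^+\|_{I-K-\epsilon AA^T}^2+\Gamma-2\|p\|^2+\|p\|_K^2\\
&-2\tau\langle g,\tilde z\rangle+\epsilon\|A^Tp-g\|^2.
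\end{aligned}\tag{A.2}
$$

Subtraction yields the identity

$$
\begin{aligned}
\|s-s^*\|_M^2-\|T(s)-s^*\|_M^2={}&\|\tilde x^+\|_{K+\epsilon AA^T}^2+\|p\|_{I-K}^2\\
&+2\tau\langle g,\tilde z\rangle-\epsilon\|A^Tp-g\|^2.
\end{aligned}\tag{A.3}
$$

By (2) and $2\gamma L_f\le1$,

$$
\epsilon\|A^Tp-g\|^2\le2\epsilon\rho_A\|p\|^2+2\epsilon\|g\|^2\le2\epsilon\rho_A\|p\|^2+\tau\langle g,\tilde z\rangle .
$$

Hence the right side of (A.3) is at least

$$
\mu\|\tilde x^+\|^2+\theta\|p\|^2+\tau l_f\|\tilde z\|^2. \tag{A.4}
$$

The same three squares control the old error. Since $t=p+\tau A\tilde z$, (7) gives $\kappa_0\|t\|_R^2\le2\|p\|^2+2\epsilon\rho_A\frac\tau\gamma\|\tilde z\|^2$. Also $\kappa_0+2\epsilon\rho_A<1$ by (5). Therefore (A.1) implies

$$
\|s-s^*\|_M^2\le\|\tilde x^+\|^2+\frac2{\kappa_0}\|p\|^2+\frac{\tau}{\gamma\kappa_0}\|\tilde z\|^2 .
$$

Comparing coefficients with (6) shows that (A.4) is at least $\delta\|s-s^*\|_M^2+\frac\theta3\|p\|^2$. This proves (11). ∎

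## Appendix B. Proof of Theorem 1

The first step applies to both $Q_1$ and $Q_2$. Let $\mathcal F_k$ be the history before the $k$th message is compressed. By (3) and (9), $\bar s_k$ and $h_k$ are $\mathcal F_k$-measurable, and $\mathbb E[e_k\mid\mathcal F_k]=0$. All second moments are finite by induction, because $T$ is Lipschitz.

Put $D_k=\mathbb E\|s_k-s^*\|_M^2$. The cross terms arising from (9) have mean zero, so (10) gives

$$
\mathbb E\|\bar s_k-s^*\|_M^2\le D_k,\qquad D_{k+1}=\mathbb E\|T(\bar s_k)-s^*\|_M^2+\mathbb E\|e_k\|_K^2+\mathbb E\|e_{k+1}\|_K^2 .
$$

Let $p_k$ be the increment $x^+-x$ of $T$ at $\bar s_k$. Lemma 3 yields

$$
D_{k+1}\le(1-\delta)D_k-\frac\theta3\mathbb E\|p_k\|^2+\kappa\,\mathbb E\|e_k\|^2+\kappa\,\mathbb E\|e_{k+1}\|^2. \tag{B.1}
$$

Under $Q_1$ we have $\mathbb E\|e_k\|^2\le m\sigma^2r_0^2\xi^k$. Thus $D_{k+1}\le(1-\delta)D_k+2m\kappa\sigma^2r_0^2\xi^k$. Iterating gives (12), since

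$$
\sum_{j=0}^{k-1}q^{k-1-j}\xi^j\le\frac{\xi^k}{\xi-q}\qquad(0<q<\xi). \tag{B.2}
$$

∎

## Appendix C. Proof of Theorem 2

Put $u_k=x_k-h_k$ and $U_k=\mathbb E\|u_k\|^2$. The scaling factor cancels in the bound for $Q_2$, so $\mathbb E\|e_k\|^2\le CU_k$. From $x_{k+1}=x_k+p_k-2Ke_k$ and $h_{k+1}=h_k+\alpha(u_k+e_k)$,

$$
u_{k+1}=(1-\alpha)u_k+p_k-(\alpha I+2K)e_k .
$$

The first two terms are $\mathcal F_k$-measurable, and the last has conditional mean zero. By convexity, $\|(1-\alpha)u_k+p_k\|^2\le(1-\alpha)\|u_k\|^2+\|p_k\|^2/\alpha$. Hence

$$
U_{k+1}\le c_xU_k+\alpha^{-1}\mathbb E\|p_k\|^2 .
$$

Multiply by $a=\alpha\theta/3$ and add (B.1). The terms in $p_k$ cancel, leaving

$$
D_{k+1}+(a-\kappa C)U_{k+1}\le(1-\delta)D_k+(\kappa C+ac_x)U_k .
$$

Condition (13) is equivalent to $\kappa C+ac_x<a-\kappa C$. This gives both $a>\kappa C$ and (14). ∎

## Appendix D. Proof of Theorem 3

Under $Q_3$ we have $\|e_k\|_K\le\sigma r_k\sqrt{m\kappa}$. Apply the triangle inequality to (9), and use (10), (11) and $r_{k+1}\le r_k$:

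$$
\begin{aligned}
\|s_{k+1}-s^*\|_M&\le\sqrt{1-\delta}\,\big(\|s_k-s^*\|_M+\|e_k\|_K\big)+\|e_k\|_K+\|e_{k+1}\|_K\\
&\le\sqrt{1-\delta}\,\|s_k-s^*\|_M+3\sigma r_k\sqrt{m\kappa}.
\end{aligned}
$$

Square this using $(b+b')^2\le b^2/q+b'^2/(1-q)$ with $q=(1-\delta)/(1-\upsilon)$. Since $1-q\ge\delta-\upsilon$,

$$
\|s_{k+1}-s^*\|_M^2\le(1-\upsilon)\|s_k-s^*\|_M^2+\frac{9m\kappa\sigma^2r_0^2}{\delta-\upsilon}\,\xi^k .
$$

Iterating and using (B.2) gives (15). ∎

## Appendix E. Proof of Corollary 1

Condition (16) gives $4\gamma\beta<1$ and $\epsilon(4\rho_A+1)<\lambda_2$. Since $\psi\le1$,

$$
\theta\ge\lambda_2-2\epsilon\rho_A>\epsilon(2\rho_A+1)>0,
$$

so (5) holds. Completing the square as in (8b) shows that $H\succ0$. Choose $\chi$ with $H\preceq\chi M$.

(i) By (12), $\mathbb E\|s_k-s^*\|_H^2\le\chi\big(\|s_0-s^*\|_M^2+c\big)\xi^k$, which implies the claim. The same argument applies to (15).

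(ii) The step-size bound in Theorem 2 of Duan et al. gives $\epsilon(4\rho_A+\frac32)<\lambda_2$. Hence $\epsilon<\frac23$ and $\theta>\frac32\epsilon$. Their proof takes the compressor to be contractive, $C\le1-\delta'$ with $\delta'>0$. With their constants marked by primes, it requires, for some $\tau'>1$,

$$
a'=\frac\epsilon2\Big(1-\frac1{\tau'}\Big),\qquad c_x'=\tau'(1-\alpha\delta')<1,\qquad (d_1'+d_2')C<a'(1-c_x'),
$$

where $d_1'=d_2'\ge3\kappa$. Both $1-1/\tau'$ and $1-c_x'$ are less than $\alpha\delta'\le\alpha(1-C)$. Therefore $12\kappa C<\epsilon\alpha^2(1-C)$.

Since $\alpha,\kappa<1$, the left side of (13), divided by $\alpha$, is at most

$$
C+\frac{\kappa C}{\alpha^2}\Big(8+\frac6\theta\Big)<C+\frac{1-C}{12}\Big(8\epsilon+\frac{6\epsilon}\theta\Big)<C+\frac79(1-C)<1 .
$$

So (13) holds, and the stated decay follows from (14) and $H\preceq\chi M$. ∎
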